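# Sharp Limits of Block Preconditioners for Isotropic Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For anisotropic total variation on an $n\times n$ grid, splitting into chains gives a dual preconditioner with condition number $\kappa=\sqrt2$ and subproblems of size $n$. We prove that this has no counterpart for the standard forward-difference isotropic model. With the Euclidean primal metric, every block-diagonal dual preconditioner whose independent subproblems touch at most $m$ pixels has $\kappa^2\ge n^2/(12m)$, for all block shapes and block matrices. Interlocking combs attain the optimal order $1+n^2/m$. The obstruction is planar: in each fixed dimension $d\ge3$ the optimum is $\Theta(1+n^2/m^2)$. We extend the planar lower bound to low-rank corrections and duplicated terms. The extension is sharp up to constants when nothing is duplicated, and whenever $m\ge24n$.

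## 1 Introduction

Total variation (TV) models on graphs are commonly solved in the form

$$\min_{u\in\mathbb R^{\mathcal V}}\max_{p\in\mathbb R^{\mathcal E}}\ G(u)-F^*(p)+\langle Ku,p\rangle .$$

Throughout, $\mathcal G=(\mathcal V,\mathcal E,\omega)$ is connected, with $N\ge2$ vertices and positive weights, and $K=\operatorname{diag}(\omega)\nabla$ takes weighted differences along edges. The edges are partitioned into connected *groups* $\mathcal E_a$, and

$$F(q)=\sum_a\|q|_{\mathcal E_a}\|_2 .$$

*Anisotropic* TV has one edge per group. In *isotropic* TV on the grid $\{0,\dots,n-1\}^d$, the group of a pixel $x$ consists of its forward edges $\{x,x+e_l\}$ [4]. The empty group at the last corner is discarded.

A standard solver is the primal-dual hybrid gradient (PDHG) method [5], with a positive definite dual preconditioner $T$:

$$\begin{aligned}
u^{k+1}&=\arg\min_u\ G(u)+\langle p^k,Ku\rangle+\tfrac{s_k}{2}\|u-u^k\|^2,\\
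\bar u^{k+1}&=u^{k+1}+\theta_k(u^{k+1}-u^k),\\
p^{k+1}&=\arg\min_p\ F^*(p)-\langle K\bar u^{k+1},p\rangle+\tfrac{t_k}{2}\|p-p^k\|_T^2 .
\end{aligned}\tag{1}$$

We keep $T$ fixed and, as in [13], the primal metric Euclidean. The quality of $T$ is measured by the ratio $\kappa$ of the largest to the smallest nonzero singular value of $T^{-1/2}K$.

Diagonal preconditioners [15] keep the dual update pointwise, but leave $\kappa^2$ of order $n^2$ on a grid. Using direct solvers on chains and trees [2, 10], Möllenhoff, Ye, Wu and Cremers [13] built block-diagonal preconditioners from partitions into forests. For anisotropic TV on the square grid, their horizontal and vertical chains give $\kappa^2=2$, while the dual update splits into problems on only $n$ pixels. They also proved that this constant is optimal for a wide class of two-block partitions. Ye et al. [19] later adapted the forests to the active set.

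These results concern the anisotropic model. Chains separate the two edges that the isotropic norm couples at each pixel. Parallel methods for the isotropic dual problem typically use square windows or stripes instead, as in [12]. This leaves open whether better shapes, or better matrices on the blocks, could reproduce the effect of the chains. We know of no earlier bound that covers all such choices.

In this work we show that they cannot, and we determine what is achievable. For block-diagonal $T$ with subproblems on at most $m$ vertices, the optimal $\kappa^2$ has the following order. Here $d$ is fixed and $m$ is large enough to hold one group.

| Model | Optimal $\kappa^2$ | At $m=\Theta(n)$ |
|---|---|---|
| Anisotropic grid, $d\ge2$ | $1+n^2/m^2$ | $1$, see [13] |
| **Isotropic grid, $d=2$** | $1+n^2/m$ | $n$ |
| Isotropic grid, $d\ge3$ | $1+n^2/m^2$ | $1$ |
| Anisotropic honeycomb, $N=4n^2$ | $1+n^2/m$ | $n$ |

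In the isotropic plane, a bounded condition number therefore requires a single subproblem that contains a constant fraction of the image.

Two natural remedies are a correction of rank $r$, as in [3], and an overlap created by splitting $g$ of the TV terms into two halves. For the planar isotropic model we prove

$$\kappa^2\ \gtrsim\ 1+\frac{n^2}{m\sqrt{(r+1)(r+1+g)}} ,$$

and we attain this order when $g=0$ or $m\ge24n$. With subproblems of size $O(n)$, either remedy alone is thus expensive: it takes rank $\Omega(n)$, or the duplication of a constant fraction of all terms.

## 2 Block Preconditioner and Condition Number

The dual update in (1) splits along a partition of the coordinates when both $T$ and $F^*$ do. Since $F^*$ is the indicator of a product of unit balls, one for each group, the parts must be unions of groups.

**Definition.** An *$(m,g,r)$-preconditioner* is obtained as follows.

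1. At most $g$ of the original groups are *duplicated*, that is, replaced by two copies with halved weights. The primal objective is unchanged, and $K$ now denotes the enlarged matrix.
2. The resulting groups are partitioned into *blocks*. The connected components of the subgraph formed by a block are its *pieces*. Every piece must have at most $m$ vertices.
3. $T_0$ is any symmetric positive definite matrix that is block diagonal for this partition. $T$ is any symmetric positive definite matrix with $\operatorname{rank}(T-T_0)\le r$.

We write $\kappa_*^2(m,g,r)$ for the infimum of $\kappa^2$ over these choices. The number of blocks is unrestricted, and $T_0$ may even couple different pieces of one block.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise. Eigenvalues are listed in increasing order, with $\lambda_k:=\lambda_N$ for $k>N$. The kernel of $\Pi:=K^\top T^{-1}K$ consists of the constants, so

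$$\kappa^2=\lambda_N(\Pi)/\lambda_2(\Pi).$$

For a vertex set $R$, let $\operatorname{var}_R(u)=\min_c\sum_{v\in R}(u_v-c)^2$. Define the symmetric matrix $Q$ by

$$\langle u,Qu\rangle=\sum_{\text{pieces }C}\operatorname{var}_C(u).$$

Then $Q=\sum_BQ_B$, where $Q_B$ is the orthogonal projection onto $\operatorname{ran}K_B^\top$ and $K_B$ consists of the rows in block $B$. We have $\lambda_N(Q)\ge1$. If every vertex lies in at most $j$ pieces, then $Q\preceq jI$. The next lemma reduces the choice of $T$ to the spectrum of $Q$.

**Lemma 1.** *Fix the duplicated groups and the blocks.*

1. *If $r=0$, every $T$ has $\kappa^2\ge1/\lambda_2(Q)$.*
2. *If each vertex lies in at most six pieces, every $T$ has $\kappa^2\ge1/(3\lambda_{10r+2}(Q))$.*
3. *Some $T$ has $\kappa^2=\lambda_N(Q)/\lambda_{r+2}(Q)$.*

*Proof.* Let $T_B$ be the diagonal blocks of $T_0$. Put $\Pi_B=K_B^\top T_B^{-1}K_B$, $\Pi_0=\sum_B\Pi_B$ and $\Lambda=\lambda_N(\Pi)$.

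(1) Here $\Pi_B\preceq\Pi\preceq\Lambda I$ and $\operatorname{ran}\Pi_B=\operatorname{ran}Q_B$. Hence $\Pi_B\preceq\Lambda Q_B$, and summing gives $\Pi\preceq\Lambda Q$.

(2) The claim is trivial if $10r+2>N$. Otherwise, note that $T^{-1}-T_0^{-1}=T^{-1}(T_0-T)T_0^{-1}$ has rank at most $r$. So $\Pi_0$ has at most $r$ eigenvalues above $\Lambda$.

Let $W_B$ project onto the eigenvectors of $\Pi_B$ with eigenvalue above $3\Lambda$. Put $W=\sum_BW_B$ and $D=\sum_B\operatorname{rank}W_B$. Then $W$ has trace $D$ and rank at most $D$, and $W\preceq Q\preceq6I$. Since $3\Lambda W\preceq\Pi_0$, at most $r$ eigenvalues of $W$ exceed $1/3$. Thus $D\le6r+D/3$, which gives $D\le9r$.

The common kernel of $\Pi-\Pi_0$ and all $W_B$ therefore has codimension at most $10r$. On it, $\langle u,\Pi u\rangle\le3\Lambda\langle u,Qu\rangle$. It meets the span of the first $10r+2$ eigenvectors of $Q$ in dimension at least two. Hence $\lambda_2(\Pi)\le3\Lambda\lambda_{10r+2}(Q)$.

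(3) Let $T_B$ be $K_BK_B^\top$ plus the orthogonal projection onto $\ker K_B^\top$. Then $\Pi_0=Q$. For forests, this is the preconditioner of [13]. Let $Y\succeq0$ be the matrix of rank at most $r$ that raises the eigenvalues $\lambda_2,\dots,\lambda_{r+1}$ of $Q$ to $\lambda_{r+2}$ and leaves the others unchanged. Setting $T^{-1}=T_0^{-1}+(K^\dagger)^\top YK^\dagger$ gives $\Pi=Q+Y$. ∎

## 3 Optimal Block Preconditioners

Horizontal and vertical chains can cross because four groups meet at a vertex. Where only three groups meet, two pieces can touch but cannot cross. We turn this observation into a spectral bound.

The tools come from planar spectral geometry. Theorem 2 applies the circle-packing argument of Spielman and Teng [17] to the pieces. Weighted forms of that argument appear in [14, 16]. Theorem 3 uses the disjoint annuli of Korevaar [11] and of Grigor'yan, Netrusov and Yau [6]. Related eigenvalue bounds for graphs are given in [1, 7, 9]. The bounds in [1, 7] grow at least linearly with the genus, whereas a sharp result here needs a square-root dependence on the number of duplications.

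Section 3.1 proves the lower bounds, Section 3.2 constructs matching partitions, and Section 3.3 treats the models in which pieces can pass each other.

### 3.1 Lower Bounds via Circle Packing

The *incidence graph* of a model joins each original group to its vertices. We call the model *trivalent planar* if this bipartite graph is planar and has maximum degree at most three. There are two main examples.

- **Isotropic TV with $d=2$.** Draw the group of $(i,j)$ at $(i+\frac13,j+\frac13)$ and join it to its vertices by straight segments.
- **Anisotropic TV on a planar graph of maximum degree at most three.** Here the incidence graph is a subdivision of $\mathcal G$.

The *contact graph* of a family of subgraphs joins those that share a vertex. Trivalent planar models have the following property.

**(P)** *If the original groups are partitioned into classes, each forming a connected subgraph, then the contact graph of the classes is planar.*

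To see this, replace each node $v\in\mathcal V$ of the incidence graph by a clique on its at most three neighbours. This preserves planarity and produces the contact graph of the groups. Contracting the classes gives (P).

We use three known results.

**(K)** [8] Every finite simple planar graph is the tangency graph of closed discs with disjoint interiors in the plane. Equivalently, one may use caps on the unit sphere.

**(ST)** [17] Take a finite list of spherical caps, with repetitions allowed, such that each point lies in fewer than half of them. After a suitable Möbius transformation, the centres of the caps on the sphere sum to zero.

**(GNY)** [6, Theorem 1.1] There is an absolute $c_0>0$ with the following property. For every finite nonzero non-atomic Borel measure $\mu$ on $\mathbb R^2$ and every integer $j\ge1$, there are $j$ annuli $\{R_i'\le|z-o_i|<R_i\}$, with $0\le R_i'<R_i<\infty$, each of measure at least $c_0\mu(\mathbb R^2)/j$, whose doubles $\{R_i'/2\le|z-o_i|<2R_i\}$ are disjoint.

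**Theorem 2.** *In a trivalent planar model, every $(m,0,0)$-preconditioner satisfies*

$$\kappa^2\ge\frac{N}{12m}.$$

*Proof.* We may assume $N>12m$. By (P) and (K), the pieces correspond to caps with disjoint interiors, which touch whenever the pieces share a vertex. Choose a piece $C(v)\ni v$ for every vertex $v$, and list the $N$ corresponding caps. A point lies in at most two distinct caps, hence in at most $2m<N/2$ members of the list.

Let $c_C$ be the centre of the cap of $C$. By (ST), we may assume that the unit vectors $z_v=c_{C(v)}$ sum to zero. Let $\rho_C$ be the Euclidean distance from $c_C$ to the boundary of its cap. The cap has area $\pi\rho_C^2$, so $\sum_C\rho_C^2\le4$.

If $v\in C\ne C(v)$, then

$$|z_v-c_C|^2\le(\rho_{C(v)}+\rho_C)^2\le\tfrac32\rho_{C(v)}^2+3\rho_C^2 .$$

For each $v$ there are at most two such pieces. Using the three coordinates of $z$ as test vectors, we get

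$$N\lambda_2(Q)\le\sum_v\sum_{C\ni v}|z_v-c_C|^2\le3\sum_v\sum_{C\ni v}\rho_C^2\le12m .$$

Lemma 1(1) completes the proof. ∎

Duplications allow pieces to cross, and a low-rank correction can remove individual small eigenvalues. The next theorem handles both.

**Theorem 3.** *In a trivalent planar model, every $(m,g,r)$-preconditioner satisfies*

$$\kappa^2\gtrsim\frac{N}{m\sqrt{(r+1)(r+1+g)}}.$$

*Proof.* Each vertex lies in at most six pieces. By Lemma 1(2), it suffices to prove

$$\lambda_{k+1}(Q)\lesssim\frac mN\sqrt{k(k+g)}\qquad\text{for all }k\ge1. \tag{2}$$

If $c_0N/(4k)<8$, this follows from $Q\preceq6I$. We assume otherwise and set $\tau=\sqrt{1+g/k}$.

*Step 1: atoms.* Each original group that was duplicated forms one *atom*. In each piece, the connected components formed by the unduplicated groups are further atoms. The atoms partition the original groups, and each has at most $m$ vertices. By (P) and (K), they correspond to discs $D_x$ in the plane, of radii $\rho_x$ and with disjoint interiors, which touch whenever the atoms share a vertex.

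A piece $C$ is the union of a set $\mathcal X_C$ of atoms, and each atom belongs to at most two such sets. Suppose that $C$ uses $g_C$ duplicated groups. If $g_C=0$, then $|\mathcal X_C|=1$. Otherwise each of its other atoms touches one of these groups. A group touches at most six others, so $|\mathcal X_C|\le7g_C$.

Call $C$ *light* if $|\mathcal X_C|\le\tau$ and *heavy* otherwise. Since $\sum_Cg_C\le2g$, there are at most $14g/\tau$ heavy pieces.

*Step 2: annuli.* For each vertex $v$, let $x(v)$ be an atom of smallest radius containing $v$. Draw $z_v$ uniformly from $D_{x(v)}$, independently for different $v$. Apply (GNY) with $j=4k$ to the sum of these $N$ distributions.

The number of points $z_v$ in a given annulus has mean $M\ge c_0N/(4k)\ge8$ and variance at most $M$. By Chebyshev's inequality, it is at least $M/2$ with probability at least $1/2$. We can therefore fix the points so that $2k$ of the annuli each contain at least $c_0N/(8k)$ of them.

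*Step 3: one cutoff function.* For a centre $o$ and a radius $R>0$, define

$$\psi^{o,R}_v=\min\{1,\max\{0,\,2-|z_v-o|/R\}\}.$$

We claim that $\psi=\psi^{o,R}$ satisfies

$$\sum_{C\text{ light}}\operatorname{var}_C(\psi)\lesssim m\tau. \tag{3}$$

Call an atom $x$ *large* if $\rho_x>R$, and *near* if $D_x$ has a point within distance $4R$ of $o$. The disc of a near atom contains a disc of radius $\min(\rho_x,R)$ that lies within distance $6R$ of $o$. Comparing areas gives

$$\sum_{x\text{ near}}\min(\rho_x,R)^2\le36R^2. \tag{4}$$

Put $y_v=0$ if $x(v)$ is large, and $y_v=\psi_v$ otherwise. If $y_v\ne\psi_v$, then $x(v)$ is both large and near. By (4) there are at most 36 such atoms, so $\|\psi-y\|^2\le36m$.

Let $\operatorname{osc}_x$ be the maximum minus the minimum of $y$ on the atom $x$. We bound it as follows.

- Suppose $y_v\ne0$ for some vertex $v$ of $x$. Then $|z_v-o|<2R$, and $D_{x(v)}$ has diameter at most $2R$ and meets $D_x$. So $x$ is near. Hence $\operatorname{osc}_x=0$ unless $x$ is near.
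- If $x$ is large, we use $\operatorname{osc}_x\le1$.
- If $x$ is not large, every vertex $v$ of $x$ has $\rho_{x(v)}\le\rho_x\le R$. Then $y_v=\psi_v$, and $z_v$ lies within $3\rho_x$ of the centre of $D_x$. So $\operatorname{osc}_x\le6\rho_x/R$.

By (4), $\sum_x\operatorname{osc}_x^2\le36^2$. Since pieces are connected, a light piece satisfies

$$\operatorname{var}_C(y)\le m\Big(\sum_{x\in\mathcal X_C}\operatorname{osc}_x\Big)^2\le m\tau\sum_{x\in\mathcal X_C}\operatorname{osc}_x^2 .$$

Now sum over the light pieces, using $\operatorname{var}_C(\psi)\le2\operatorname{var}_C(y)+2\operatorname{var}_C(\psi-y)$ and $Q\preceq6I$. This proves (3).

*Step 4: test vectors.* For the $2k$ annuli from Step 2, let $u^i=\psi^{o_i,R_i}-\psi^{o_i,R_i'/2}$, where $\psi^{o,0}:=0$. The entry $u_v^i$ lies in $[0,1]$. It equals one if $z_v$ is in the annulus, and zero if $z_v$ is outside its double. Thus the $u^i$ have disjoint supports, and $\|u^i\|^2\gtrsim N/k$.

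Disjointness gives $\sum_i\operatorname{var}_C(u^i)\le m$ for every piece. We use this for the heavy pieces and (3) for the light ones:

$$\sum_{i=1}^{2k}\langle u^i,Qu^i\rangle\lesssim m\,(k\tau+g/\tau)\lesssim m\sqrt{k(k+g)} .$$

The $u^i$ are orthogonal, so the sum of their Rayleigh quotients is at least $\lambda_1(Q)+\dots+\lambda_{2k}(Q)\ge k\lambda_{k+1}(Q)$. This proves (2). ∎

### 3.2 Two Classes of Optimal Partitions

Square windows fall well short of Theorem 2. Let $n=wh$ with $w\ge2$, and take the groups of each $h\times h$ window as a block. The vector $u_{(i,j)}=\lfloor i/h\rfloor$ has $\operatorname{var}_C(u)\le h$ on each of the $w^2$ pieces, while $\operatorname{var}_{\mathcal V}(u)=N(w^2-1)/12$. Lemma 1(1) gives

$$\kappa^2\ge\frac{N}{16h}\ge\frac{N}{16\sqrt m}$$

for every choice of block matrices.

For linear elliptic problems, the classical cure is a generous overlap between subdomains [18]. We obtain the same effect from disjoint blocks, because a piece controls any region in which it is dense.

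**Lemma 4.** *Let $\mathcal G$ have maximum degree $\Delta$. Assign to some pieces $C$ a region $R_C\subset\mathcal V$ whose vertices all lie within graph distance $\delta$ of $C$. Then, with a constant depending only on $\Delta$ and $\delta$,*

$$\|\nabla u\|^2+\sum_C\operatorname{var}_{R_C}(u)\lesssim\langle u,Qu\rangle .$$

*Proof.* Let $c$ be the mean of $u$ on a piece $C$. On its edges, $(u_i-u_j)^2\le2(u_i-c)^2+2(u_j-c)^2$. Every edge lies in a piece, so $\|\nabla u\|^2\le2\Delta\langle u,Qu\rangle$.

Join each $v\in R_C$ to some $v'\in C$ by a path of length at most $\delta$. Then

$$(u_v-c)^2\le2(u_{v'}-c)^2+2\delta\sum_{e\in\text{path}}(\nabla u)_e^2 .$$

Balls of radius $\delta$ have bounded size, and each vertex lies in at most $2\Delta$ pieces. So each term on the right occurs boundedly often when we sum over $C$ and $v$. ∎

For isotropic TV we specify blocks by *skeletons*, which are connected sets of at least two pixels. The groups of the pixels in a skeleton $S$ form one block. This block is a single piece, which contains $S$ and has at most $(d+1)|S|$ vertices. If a pixel lies in two skeletons, its group is duplicated. Every unused group is a block by itself.

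#### 3.2.1 Interlocking Combs

**Theorem 5.** *For isotropic TV on the $n\times n$ grid, and all $m\ge3$ and $r\ge0$,*

$$\kappa_*^2(m,0,r)\asymp1+\frac{n^2}{m(r+1)} .$$

*Proof.* The lower bound follows from Theorem 3 and $\kappa\ge1$.

For the upper bound, first let $m\ge192$ and set $h=\min\{n,\lfloor\sqrt{m/48}\rfloor\}\ge2$. Cut $\{0,\dots,n-1\}$ into $w=\lfloor n/h\rfloor$ consecutive intervals $I_1,\dots,I_w$ with lengths in $[h,2h]$. For $0\le\alpha\le w$, let $J_\alpha=I_\alpha\cup I_{\alpha+1}$, where $I_0=I_{w+1}=\emptyset$. Put $x_\alpha=\min I_{\alpha+1}$ for $0\le\alpha<w$, and $x_{-1}=-1$, $x_w=n-1$, $x_{w+1}=n$.

For $0\le\alpha,\beta\le w$ of equal parity, define the comb

$$S_{\alpha\beta}=(\{x_\alpha\}\times J_\beta)\ \cup\ \{(i,j):x_{\alpha-1}<i<x_{\alpha+1},\ j\in J_\beta,\ j\equiv\alpha\bmod2\}.$$

It has a vertical spine and horizontal teeth; see Figure 1.

```
A C C C C C C
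A A A A A A C
A C C C C C C
A A A A A A C
A B B B B B B
A A A A A A B
A B B B B B B
A A A A A A B
```
*Figure 1: The strip between two spine columns. Comb A interlocks with combs B and C.*

The combs are disjoint. Those with equal $\alpha$ use disjoint intervals $J_\beta$. Teeth stop short of the neighbouring spines. Teeth with consecutive $\alpha$ use rows of opposite parity, and more distant teeth use different columns.

The comb $S_{\alpha\beta}$ lies in the region $J_\alpha\times J_\beta$ and is within distance two of all its pixels. In particular, each piece has at most $48h^2\le m$ vertices.

Call the sets $I_\alpha\times I_\beta$ *cells*, and let $\hat u\in\mathbb R^{w\times w}$ collect the cell means of $u$. Every cell, and every pair of cells sharing a side, lies in one of the regions. A region contains at most four cells. For two cells $A,A'$ in a region $R$, we have $h^2(\hat u_A-\hat u_{A'})^2\le2\operatorname{var}_R(u)$. Lemma 4 therefore yields

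$$\sum_{\text{cells }A}\operatorname{var}_A(u)+h^2\|\nabla\hat u\|^2\lesssim\langle u,Qu\rangle, \tag{5}$$

where $\nabla\hat u$ is taken on the $w\times w$ grid. If $m<192$, we use no skeletons, and Lemma 4 gives (5) with single pixels as cells. In both cases $w^2\lesssim1+N/m$.

The Laplacian of the $w\times w$ grid has the eigenvalues

$$4\sin^2\frac{\pi i}{2w}+4\sin^2\frac{\pi j}{2w}\ \ge\ \frac{4(i^2+j^2)}{w^2},\qquad 0\le i,j<w .$$

Let $k=r+1$. Require $\hat u$ to be orthogonal to the at most $k$ eigenvectors with $i,j<\lfloor\sqrt k\rfloor$. Then $\|\nabla\hat u\|^2\ge k\|\hat u\|^2/w^2$, and (5) gives

$$\|u\|^2\le\sum_A\operatorname{var}_A(u)+4h^2\|\hat u\|^2\lesssim(1+w^2/k)\,\langle u,Qu\rangle .$$

This holds on a subspace of codimension at most $k$, so $1/\lambda_{k+1}(Q)\lesssim1+N/(mk)$. Since $Q\preceq3I$, Lemma 1(3) finishes the proof. ∎

The same argument settles a case within the original forest setting of [13]. The *brick wall* is the $2n\times2n$ grid in which the edge $\{(i,j),(i,j+1)\}$ is kept only when $i+j$ is even. It is a patch of the honeycomb lattice.

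**Corollary 6.** *For anisotropic TV on the brick wall and $m\ge2$, we have $\kappa_*^2(m,0,0)\asymp1+N/m$. A forest preconditioner of [13] attains this order.*

*Proof.* Theorem 2 gives the lower bound. For the upper bound, replace each pixel of the preceding construction by a $2\times2$ tile. Tiles are connected in the brick wall, and neighbouring tiles are joined by an edge.

Choose $h$ as before, with 64 in place of 48. Take a spanning tree of each enlarged comb as a block, and make every other edge a block. If $m<256$, use only single edges and take the tiles as cells. Lemma 4 again gives (5), and the rest of the proof applies with $r=0$. ∎

#### 3.2.2 Crossing Streets

We next show that the square root in Theorem 3 is correct.

**Theorem 7.** *For isotropic TV on the $n\times n$ grid, $m\ge24n$, and all $g,r\ge0$,*

$$\kappa_*^2(m,g,r)\asymp1+\frac{n^2}{m\sqrt{(r+1)(r+1+g)}} .$$

*Proof.* Only the upper bound remains to be shown.

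*Step 1: one district.* Let a rectangle $\Omega$ be cut into $w\times w$ cells with side lengths in $[h,2h]$. Let $b$ be even with $2\le b<h$. In a cell of width $h'$, use local coordinates $(i,j)$ starting at $(0,0)$, and define three kinds of sets.

- The *avenue part* consists of the column $i=0$, the pixels with $i\le h'-2$ in odd rows $j<b$, and the pixels with $i<b$ in odd rows $j>b$.
- The *street part* consists of the row $j=0$, the pixels with $i\ge1$ in even rows $j<b$, and the pixels with $i=h'-1$ and $j<b$.
- For each even $j\ge b$, the pixels of row $j$ with $i\ge1$ form a *lane*.

The avenue parts in one column of cells form a skeleton. So do the street parts in one row of cells, and so does each lane. Only the origin of each cell lies in two skeletons. Hence $w^2$ groups are duplicated, and every piece has at most $12wbh$ vertices.

We assign the following regions, each within distance two of its skeleton.

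- Avenue $\alpha$ gets $X_\alpha$, the pixels with $i<b$ or $j<b$ in its cells.
- Street $\beta$ gets $Y_\beta$, the pixels with $j<b$ in its cells.
- The lane in row $j$ gets the set $Z$ of pixels of its cell in rows $j$ and $j+1$.

Let $\xi_\alpha$, $\eta_\beta$ and $\zeta_Z$ be the means of $u$ on these regions. Let $E_\Omega$ be the sum of $\operatorname{var}_R(u)$ over all of them.

The sets $X_\alpha\cap Y_\beta$ are disjoint and have at least $bh$ pixels each. Summing $(\xi_\alpha-\eta_\beta)^2\le2(u_v-\xi_\alpha)^2+2(u_v-\eta_\beta)^2$ over their pixels gives $bh\sum_{\alpha,\beta}(\xi_\alpha-\eta_\beta)^2\le2E_\Omega$. So for some $\beta$, the constant $c=\eta_\beta$ satisfies

$$\sum_\alpha(\xi_\alpha-c)^2\le\frac{2E_\Omega}{wbh}. \tag{6}$$

The lane regions are disjoint. A lane region $Z$ in cell column $\alpha(Z)$ has at least a fraction $b/(2h)$ of its pixels in $X_{\alpha(Z)}$. The same argument gives

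$$\sum_Z|Z|\,(\zeta_Z-\xi_{\alpha(Z)})^2\le\frac{4h}{b}E_\Omega. \tag{7}$$

Cell column $\alpha$ has at most $4wh^2$ pixels, and each lies in $X_\alpha$ or in a lane region $Z$. Compare $u_v$ with $c$ through $\xi_\alpha$ in the first case, and through $\zeta_Z$ and $\xi_\alpha$ in the second. By (6) and (7),

$$\operatorname{var}_\Omega(u)\lesssim\frac hbE_\Omega. \tag{8}$$

*Step 2: parameters.* Let $k=r+1$. If $g\le k$ or $km\ge N$, Theorem 5 already gives the claim. Otherwise, put $q=\lfloor\sqrt k\rfloor$ and $L=\lfloor n/q\rfloor$. Since $q\le k<n/24$, we have $L\ge24$.

Cut the grid into $q^2$ districts with side lengths $L$ or $L+1$. Apply Step 1 in each district with

$$w=\min\{\lfloor\sqrt g/q\rfloor,\lfloor L/3\rfloor\}\ge1,\qquad h=\lfloor L/w\rfloor\ge3 .$$

Take $b$ to be the largest even integer not exceeding $\min\{h-1,\,m/(12L)\}$. The assumption $m\ge24n$ ensures $b\ge2$. In total $q^2w^2\le g$ groups are duplicated, and pieces have at most $12bL\le m$ vertices.

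Suppose that $u$ has mean zero on every district, which imposes $q^2\le k$ conditions. Then (8) and Lemma 4 give $\|u\|^2\lesssim(h/b)\langle u,Qu\rangle$. Hence

$$\frac1{\lambda_{k+1}(Q)}\lesssim\frac hb\lesssim1+\frac{L^2}{wm}.$$

If $w=\lfloor L/3\rfloor$, the right side is bounded. Otherwise $w\ge\sqrt g/(2q)$, and since $g>k$,

$$\frac{L^2}{wm}\le\frac{2N}{mq\sqrt g}\lesssim\frac{N}{m\sqrt{k(k+g)}} .$$

Lemma 1(3) and $Q\preceq6I$ complete the proof. ∎

### 3.3 Chains in Higher Dimensions

In three or more dimensions, lines in different directions can avoid each other. This removes the gap between the isotropic and anisotropic models.

**Theorem 8.** *On $\{0,\dots,n-1\}^d$, consider isotropic TV with $d\ge3$ or anisotropic TV with $d\ge2$. For $m\ge d+1$, and also for all $m\ge2$ in the anisotropic case,*

$$\kappa_*^2(m,0,0)\asymp1+\frac{n^2}{m^2},$$

*with constants depending only on $d$.*

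*Proof.* Each vertex lies in at most $2d$ pieces, and each piece has diameter less than $m$. The vector $u_x=x_1$ therefore has $\langle u,Qu\rangle\le2dNm^2$, while $\operatorname{var}_{\mathcal V}(u)=N(n^2-1)/12$. Lemma 1(1) gives the lower bound.

If $n<2d$ or $m<8(d+1)$, make every group a block. Lemma 4 gives $\lambda_2(Q)\gtrsim n^{-2}$, which suffices. Otherwise, set $h=\min\{n,\lfloor m/(4d+4)\rfloor\}$, and define $w$, $I_\alpha$ and $J_\alpha$ as in Theorem 5.

For each direction $l$ and each $\alpha$, consider the lines in direction $l$ whose other coordinates are all congruent to $2l+(\alpha\bmod2)$ modulo $2d$. On each such line, select the segment $x_l\in J_\alpha$. Parallel selected segments are disjoint.

In the anisotropic model, the selected segments are edge-disjoint paths, and we use them as blocks. All other edges are blocks by themselves. If $d\ge3$, selected segments in different directions also differ in a third coordinate. They can then serve as disjoint skeletons for the isotropic model. In both cases, pieces have at most $4(d+1)h\le m$ vertices.

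Every segment $x_l\in J_\alpha$, on any line in direction $l$, is within distance $2d^2$ of a selected segment with the same $l$ and $\alpha$. Assign it to the region of one such segment. By Lemma 4, the sum of $\operatorname{var}(u)$ over all these segments is $\lesssim\langle u,Qu\rangle$.

On a single line with interval means $\hat u_\alpha$, the Cauchy–Schwarz inequality gives

$$\operatorname{var}_{\rm line}(u)\le\sum_\alpha\operatorname{var}_{I_\alpha}(u)+2hw^2\sum_\alpha(\hat u_{\alpha+1}-\hat u_\alpha)^2\lesssim w^2\sum_\alpha\operatorname{var}_{J_\alpha}(u).$$

Finally, let $M_l$ be the projection that averages along direction $l$. These projections commute, as used in [13, Theorem 4], so $I-M_1\cdots M_d\preceq\sum_l(I-M_l)$. Therefore

$$\operatorname{var}_{\mathcal V}(u)\le\sum_{\rm lines}\operatorname{var}_{\rm line}(u)\lesssim w^2\langle u,Qu\rangle .$$

Since $w\lesssim1+n/m$, Lemma 1(3) gives the upper bound. ∎

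## 4 Consequences for Denoising

The lower bounds on $\kappa$ also bound iteration counts. Take $G(u)=\frac12\|u-f\|^2$ and start (1) from $u^0=f$ and $p^0=0$. Assume that the parameters do not depend on $f$ and satisfy

$$\theta_k\in[0,1],\qquad s_jt_i\ge\lambda_N(\Pi)\quad\text{for all }i<j. \tag{9}$$

This covers constant steps under the usual convergence condition. It also covers the accelerated scheme [5, Algorithm 2] used in [13], where $s_k$ increases and $s_{k+1}t_k$ is constant.

**Theorem 9.** *Under (9), for every $T$ there is $f\ne0$ whose minimizer $u^*$ satisfies*

$$\|u^k-u^*\|\ge\tfrac12\|u^0-u^*\|>0\qquad\text{for all }k\le\kappa/2 .$$

*For isotropic TV on the $n\times n$ grid and any $(m,0,0)$-preconditioner, this range includes all $k\le n/\sqrt{48m}$.*

*Proof.* Let $f$ be an eigenvector of $\Pi$ for $\lambda=\lambda_2(\Pi)$. Then $f=K^\top p$ with $p=T^{-1}Kf/\lambda$. Scale $f$ so that $p$ is dual feasible, which makes $u^*=0$. Without the dual constraints, the iterates are linear in $f$. After scaling $f$ down further, the constraints are therefore inactive during the first $\lfloor\kappa/2\rfloor$ iterations.

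In this range, $u^k=(1-a_k)f$ and $K^\top p^k=b_kf$, where $a_0=b_0=0$ and

$$a_{k+1}=\frac{s_ka_k+b_k}{1+s_k},\qquad b_{k+1}=b_k+\frac{\lambda}{t_k}\big(1-a_{k+1}-\theta_k(a_{k+1}-a_k)\big).$$

Suppose that $|a_j|\le1/2$ for all $j<k$. For these $j$, condition (9) gives

$$\frac{|b_j|}{s_j}\le\frac{5\lambda}{2}\sum_{i<j}\frac1{s_jt_i}\le\frac{5j}{2\kappa^2}.$$

Hence $|a_k|\le\sum_{j<k}|b_j|/s_j\le5k^2/(4\kappa^2)<1/2$ whenever $k\le\kappa/2$. Induction proves the first claim, and Theorem 2 gives the second. ∎

A small $f$ is equivalent to a large regularization weight, which is the regime used to motivate $\kappa$ in [13]. When many dual constraints are active, other quantities matter. For instance, the estimates in [12] depend on the length of the interfaces, which is large for combs. Our upper bounds concern $\kappa$ only. They make no claim about iteration counts in that regime or about the cost of solving the subproblems.

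## 5 Conclusion

We determined, up to constants, the best condition number that fixed block-diagonal dual preconditioners with subproblems of size $m$ can achieve for total variation on grids, with the Euclidean primal metric. Relative to pointwise updates, $\kappa^2$ improves by a factor $m^2$ when pieces can pass each other, until it becomes constant. For isotropic forward differences in the plane, and for forests on the honeycomb, the best factor is $m$, and interlocking combs attain it.

For the planar isotropic model we also found the exact order of the gain from a low-rank correction, and from duplicating terms when $m\ge24n$. For $g>0$ and $m<24n$, Theorem 3 remains valid, but we have not determined the optimal order.
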